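\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sidak}{\v{S}id\'ak}

\title{Decoupling in $\ell_\infty$ Costs One Count:\\ A \Sidak{} Inequality for the Multinomial}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_\infty$ risk of the empirical distribution is analyzed by replacing the multinomial counts with independent binomials, at the price of a constant factor. We ask what this replacement really costs, and show that the answer is one count. For every distribution and every sample size $n$, the $\ell_\infty$ error is stochastically dominated by its independent counterpart plus $1/n$, and no smaller shift works. The result rests on an exact finite-sample \Sidak{} inequality, with no shift at all, for centered log-concave constraints. Both inequalities extend to occupation numbers of Markov chains and to the union of any two hierarchies of sets. For three hierarchies, the shift must grow at least like $\log n$ counts.
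\end{abstract}

\section{Introduction}

Let $\hat p$ be the empirical distribution of $n$ independent draws from a distribution $p$ on $\N$. Each count $n\hat p_i$ is binomial, but the counts are dependent because they sum to $n$. To analyze the risk $\Delta_n(p)=\E\|\hat p-p\|_\infty$, \citet{CKL} compare it with the risk $\tilde\Delta_n(p)$ of a model in which the counts keep their marginal laws and are made independent. In the proof of their Theorem~2.1 they show that
\begin{equation}\label{eq:old}
\tfrac14\,\tilde\Delta_n(p)\;\le\;\Delta_n(p)\;\le\;\tfrac{e}{e-1}\,\tilde\Delta_n(p),
\end{equation}
and they then apply the known rates for the independent model.

We take this intermediate step as our subject. \emph{Can the dependence between the counts actually make estimation harder, and if so, by how much?}

Two classical facts suggest opposite answers. In the Gaussian limit, \Sidak's inequality says that dependence can only raise the probability of a symmetric box, so the independent model is the harder one. At finite $n$, Mallows' inequality says that multinomial dependence \emph{lowers} the probability of a one-sided box. An $\ell_\infty$ ball has both features: it constrains a frequent symbol on both sides, and a rare symbol only from above. On a large alphabet the two kinds of symbols coexist at every sample size.

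We show that \Sidak's inequality survives, and that only the centering of the constraints can make it fail. For an $\ell_\infty$ ball, the defect in centering is repaired by a single count, whatever the alphabet, sample size and confidence level.

\paragraph{Contributions (informal).}
\begin{itemize}
\item \textbf{The exact cost of decoupling.} Every quantile of $\|\hat p-p\|_\infty$ is at most the corresponding quantile in the independent model plus $1/n$. The shift is optimal. In particular, $\Delta_n(p)\le\tilde\Delta_n(p)+1/n$.
\item \textbf{A lossless inequality.} Centered log-concave constraints on the counts satisfy \Sidak's inequality exactly. Hence the \Sidak{} correction of unbiased binomial confidence sets is valid at every $n$.
\item \textbf{How far this extends.} The same holds for two hierarchies of sets at once, such as the row and column margins of a contingency table. It fails for three.
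\end{itemize}

\section{Main Results}

\paragraph{Setting.}
Let $X_1,\dots,X_n$ be i.i.d.\ from $p$. For $A\subseteq\N$ let $c_A$ be the number of observations in $A$, and write $c_i=c_{\{i\}}$, $\hat p_i=c_i/n$ and $p_{\max}=\max_ip_i$. With independent $B_i\sim\Bin(n,p_i)$, put
\[
\Delta_n(p)=\E\sup_i|c_i/n-p_i|,\qquad \tilde\Delta_n(p)=\E\sup_i|B_i/n-p_i|.
\]
A \emph{weight} is a function $f:\{0,\dots,n\}\to[0,\infty)$. It is \emph{log-concave} if its support is an interval of integers and $f(k)^2\ge f(k-1)f(k+1)$ for $0<k<n$. Indicators of intervals are examples. For $q\in[0,1]$, the \emph{capacity} of $f$ is
\[
\kappa_q(f)=\inf_{\theta\in\R}\E\bigl[f(N)\,e^{\theta(N-nq)}\bigr],\qquad N\sim\Bin(n,q).
\]
We call $f$ \emph{centered at $q$} if $\E[f(N)(N-nq)]=0$. In that case the inequality $e^y\ge1+y$ gives $\kappa_q(f)=\E f(N)$.

\subsection{Decoupling costs one count}

\begin{theorem}[\Sidak's inequality up to one count]\label{thm:one}
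For every $n\ge1$, every distribution $p$ on $\N$ and all $t_1,t_2,\ldots\ge0$,
\begin{equation}\label{eq:one}
\P\bigl(|c_i-np_i|\le t_i+1\text{ for all }i\bigr)\;\ge\;\prod_i\P\bigl(|c_i-np_i|\le t_i\bigr).
\end{equation}
For every $n\ge2$ and $\gamma\in[0,1)$, the statement is false with $t_i+\gamma$ in place of $t_i+1$. It fails even when $p$ is uniform, the $t_i$ are equal, and the right-hand side is arbitrarily close to $1$.
\end{theorem}

With equal $t_i$, the theorem says that $\|\hat p-p\|_\infty$ is stochastically dominated by $\sup_i|B_i/n-p_i|+1/n$.

\begin{corollary}[Comparison of risks]\label{cor:risk}
For all $n$ and $p$,
\[
\Delta_n(p)-\frac1n\;\le\;\tilde\Delta_n(p)\;\le\;\Delta_n(p)+\min\left\{\Delta_n(p),\ \sqrt{\frac{2p_{\max}+\Delta_n(p)}{n}}\right\}.
\]
Moreover, $\sup_p\bigl(\Delta_n(p)-\tilde\Delta_n(p)\bigr)\ge e^{-2}/n$ for every $n$.
\end{corollary}

\paragraph{Remark.}
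The left inequality is the substantive one; the right one uses only standard tools. Together they show that $\Delta_n/\tilde\Delta_n\to1$ whenever $n\Delta_n\to\infty$ and $n\Delta_n^2/p_{\max}\to\infty$. In that regime, both constants in \eqref{eq:old} can be replaced by $1+o(1)$.

\subsection{A lossless inequality for centered constraints}

\begin{theorem}[Multinomial \Sidak{} inequality]\label{thm:cap}
For all $n$ and $p$, and all log-concave weights $f_1,\dots,f_k$,
\begin{equation}\label{eq:cap}
\E\prod_{i=1}^kf_i(c_i)\;\ge\;\prod_{i=1}^k\kappa_{p_i}(f_i).
\end{equation}
In particular, if each $f_i$ is centered at $p_i$, then $\E\prod_if_i(c_i)\ge\prod_i\E f_i(c_i)$.
\end{theorem}

In statistical terms, centering is the condition satisfied by an unbiased test. For $q,\alpha\in(0,1)$, let $a_{q,\alpha}(k)$ be the probability that the uniformly most powerful unbiased level-$\alpha$ test of $\Bin(n,q)$ accepts the count $k$. This function equals $1$ strictly between two cutoffs, vanishes outside them, and satisfies
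\begin{equation}\label{eq:umpu}
\E\,a_{q,\alpha}(N)=1-\alpha,\qquad \E\bigl[a_{q,\alpha}(N)(N-nq)\bigr]=0
\end{equation}
\citep[Section~4.2]{LR}. For $q\in\{0,1\}$, let $a_{q,\alpha}$ be the indicator of $\{nq\}$.

\begin{corollary}[Exact simultaneous coverage]\label{cor:ci}
Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the sample. For $\alpha_i\in(0,1)$, let $I_i=\{q:U_i\le a_{q,\alpha_i}(c_i)\}$. Then for all $n$ and $p$,
\[
\P(p_i\in I_i\text{ for all }i)\;\ge\;\prod_i(1-\alpha_i).
\]
\end{corollary}

\paragraph{Remark.}
The bound passes to the larger, nonrandomized sets $\{q:a_{q,\alpha_i}(c_i)>0\}$. On $k$ symbols it allows the level $1-(1-\delta)^{1/k}$ in place of $\delta/k$, with no normal approximation. As in the Gaussian case, the numerical gain is small when $\delta$ is small. Unlike the union bound, the product remains informative when $\sum_i\alpha_i\ge1$.

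\subsection{Overlapping constraints: two hierarchies, but not three}

Theorem~\ref{thm:cap} is the one-step case of the following result.

\begin{theorem}[Occupation numbers of a Markov chain]\label{thm:markov}
Let $(Y_1,\dots,Y_T)$ be a Markov chain with finite state spaces and arbitrary time-dependent transitions. Take $n$ independent copies of it. Let $N_{s,x}$ be the number of copies in state $x$ at time $s$, and let $q_{s,x}=\P(Y_s=x)$. Then for all log-concave weights $f_{s,x}$,
\[
\E\prod_{s,x}f_{s,x}(N_{s,x})\;\ge\;\prod_{s,x}\kappa_{q_{s,x}}(f_{s,x}).
\]
\end{theorem}

A \emph{hierarchy} is a family of nonempty sets, any two of which are nested or disjoint.

\begin{corollary}[Two hierarchies]\label{cor:two}
Let $\mathcal A$ be the union of two finite hierarchies of subsets of $\N$. For all $n$ and $p$, all log-concave weights $f_A$ and all $t_A\ge0$,
\begin{align}
\E\prod_{A\in\mathcal A}f_A(c_A)&\ge\prod_{A\in\mathcal A}\kappa_{p(A)}(f_A),\label{eq:twocap}\\
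\P\bigl(|c_A-np(A)|\le t_A+1\text{ for all }A\in\mathcal A\bigr)&\ge\prod_{A\in\mathcal A}\P\bigl(|c_A-np(A)|\le t_A\bigr).\label{eq:twoone}
\end{align}
\end{corollary}

\paragraph{Remark.}
These bounds can be accurate even for exponentially small probabilities. Let $P$ be a doubly stochastic $n\times n$ matrix, sample $n$ cells from $P/n$, and require every row and column to be hit exactly once. Then \eqref{eq:twocap} reads
\[
n!\,n^{-n}\operatorname{per}(P)\ge(1-1/n)^{2n(n-1)}.
\]
This recovers the sharp van der Waerden bound $\operatorname{per}(P)\ge n!/n^n$ up to a factor $O(n)$.

\begin{proposition}[Three hierarchies]\label{prop:three}
Inequality \eqref{eq:twocap} can fail for a family of three sets. Moreover, for every $d\ge1$ and $n=(3^d+1)/2$, there are a distribution $p$ and a union $\mathcal A$ of three finite hierarchies with the following property. If \eqref{eq:twoone} holds with $t_A+\gamma$ in place of $t_A+1$ for all $t_A\ge0$, then $\gamma\ge d/28-1/2$.
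\end{proposition}

We do not know whether \eqref{eq:twocap} holds for arbitrary finite families of intervals in $\N$.

\section{Related Work}

Nonasymptotic $\ell_\infty$ estimation on countable alphabets was developed by \citet{KP} and \citet{CKL}. The independent model was analyzed by \citet{CK} and \citet{BV}. The constants in \eqref{eq:old} come from the decoupling inequalities of \citet{Kon} and \citet{BCK}. The upper constant holds under arbitrary dependence, because it comes from the union bound.

The Gaussian inequality is due to \citet{Sid} and \citet{Kha}. The idea of replacing symmetry by a condition on barycenters appears, for Gaussian measure, in \citet{SW} and \citet{NT}. Normal approximation over rectangles, for which see \citet{CCKK}, transfers such inequalities to counts only up to an additive error in probability. The exact multinomial inequalities of \citet{Mal} and \citet{DR} concern monotone constraints and go in the opposite direction. The simultaneous intervals of \citet{Goo} are asymptotic, and \citet{Wan} gives a procedure for computing finite-sample confidence coefficients. We know of no earlier finite-sample \Sidak{} inequality for general interval constraints on multinomial counts.

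Capacity, and the strategy of removing one variable at a time, come from the proof of the van der Waerden bound by \citet{Gur}. The closest inequalities to \eqref{eq:cap} are those of \citet{AO} and \citet{SV} for real stable polynomials. In our setting their hypothesis asks that $\sum_k\binom nkf_i(k)z^k$ have only real zeros. This already fails for the indicator of $\{0,1,2\}$ when $n\ge3$. Lemma~\ref{lem:super} is what lets us work with log-concavity alone. Its sign-change step is a classical Chebyshev-type argument \citep[see][]{KS}.

Two further ingredients are borrowed. The closure properties in Appendix~\ref{app} belong to the theory of Lorentzian polynomials \citep{BH}. The logarithmic bound in Proposition~\ref{prop:three} uses the three permutations of \citet{NNN}, with an analysis adapted from \citet{Fra}.

\section{Proofs}

\subsection{Proof of Theorems \ref{thm:cap} and \ref{thm:markov}}

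The main step is an inequality for a single count.

\begin{lemma}[Capacity is supermultiplicative]\label{lem:super}
Let $0<q<1$ and $N\sim\Bin(n,q)$. For strictly positive log-concave weights $f$ and $g$,
\[
\E[f(N)g(N)]\;\ge\;\kappa_q(fg)\;\ge\;\kappa_q(f)\,\kappa_q(g),
\]
and the infima defining these capacities are attained.
\end{lemma}

\begin{proof}
For the first inequality, take $\theta=0$. For the second, let $u=\log f$ and $v=\log g$, which are concave sequences, and define
\[
\Lambda(\lambda,\tau,\theta)=\log\E\exp\bigl(\lambda u(N)+\tau v(N)+\theta(N-nq)\bigr).
\]
This function is smooth, and $\Lambda_{\theta\theta}>0$. It tends to infinity as $|\theta|\to\infty$, because $N-nq$ takes both signs. So it has a unique minimizer in $\theta$, which is smooth in $(\lambda,\tau)$ by the implicit function theorem. The minimum value $\Psi(\lambda,\tau)=\log\kappa_q(f^\lambda g^\tau)$ satisfies
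\[
\Psi_{\lambda\tau}=\Lambda_{\lambda\tau}-\frac{\Lambda_{\lambda\theta}\Lambda_{\tau\theta}}{\Lambda_{\theta\theta}}
=\Cov_Q(u,v)-\frac{\Cov_Q(u,N)\Cov_Q(v,N)}{\Var_Q(N)}.
\]
Here $Q$ is the law of $N$ tilted by the exponential above, at the minimizing $\theta$. The last expression equals $\E_Q[rv]$, where $r$ is $u$ minus its $L^2(Q)$ projection onto the affine functions.

We claim that $\E_Q[rv]\ge0$. This is clear if $r\equiv0$. Otherwise $r$ is concave with mean zero, so $\{r>0\}$ is a nonempty interval $\{i,\dots,j\}$. Extend $v$ to a piecewise linear concave function on $\R$, and let $\ell$ be the affine function that agrees with it at $i-\frac12$ and $j+\frac12$. Then $v\ge\ell$ on $\{i,\dots,j\}$ and $v\le\ell$ at all other integers. Thus $r(v-\ell)\ge0$ everywhere. Since $r$ is orthogonal to $\ell$, the claim follows.

Integrating $\Psi_{\lambda\tau}\ge0$ over the unit square gives
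\[
\Psi(1,1)+\Psi(0,0)\ge\Psi(1,0)+\Psi(0,1).
\]
The constant weight $1$ is centered, so $\Psi(0,0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:markov}]
\textbf{Reductions.} We may assume that no weight vanishes identically. If $f$ has support $\{a,\dots,b\}$, extend it by $f(a)\varepsilon^{a-k}$ for $k<a$ and by $f(b)\varepsilon^{k-b}$ for $k>b$. For small $\varepsilon$ this is a positive log-concave weight, with capacity at least that of $f$. It converges to $f$ as $\varepsilon\to0$. So it suffices to treat strictly positive weights.

A pair $(s,x)$ with $q_{s,x}\in\{0,1\}$ has a constant count and contributes the same factor to both sides. We give such pairs the weight $1$ and skip them below. Let $\Omega_s$ be the set of states with positive probability at time $s$, and let $\mathbf Y_s\in\Omega_s^n$ list the states of the $n$ copies.

We process the pairs $(s,x)$ in order of increasing $s$. At each step we replace $f_{s,x}(k)$ by an exponential $e^{\theta_{s,x}(k-nq_{s,x})}$.

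\medskip\noindent\textbf{The other constraints act as one log-concave weight.}
Suppose that $(s,x)$ is next, and let $W$ be the product of all the other current factors. We show that
\[
g(k)=\E[W\mid N_{s,x}=k]
\]
is log-concave. This is trivial for $n=1$, so let $n\ge2$. We use the Lorentzian functions of Appendix~\ref{app}.

By the Markov property, $H(y)=\E[W\mid\mathbf Y_s=y]$ is the product of a future, a present and a past factor.
\begin{itemize}
\item The future factor is $G_s(y)$, where $G_T\equiv1$ and
\[
G_r(y)=\E\Bigl[G_{r+1}(\mathbf Y_{r+1})\prod_{z}f_{r+1,z}(N_{r+1,z})\Bigm|\mathbf Y_r=y\Bigr].
\]
It is Lorentzian by backward induction, using Lemma~\ref{lem:lor}(ii) and (iii).
\item The present factor is a product of positive log-concave weights of the counts $N_{s,z}$, $z\ne x$.
\item All weights at times before $s$ are already exponentials. Their product is a constant times $\prod_{j=1}^n\exp\bigl(\sum_{r<s}\theta_{r,Y_r^{(j)}}\bigr)$, where $Y^{(j)}$ is the $j$th copy. The copies are independent, so the past factor has the form $C\prod_jh(y_j)=C\prod_zh(z)^{N_{s,z}}$ with $C,h>0$. This too is a product of log-concave weights of the counts.
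\end{itemize}
By Lemma~\ref{lem:lor}(iii), $H$ is Lorentzian.

Let $\nu$ be the law of $Y_s$ given $Y_s\ne x$. Then $g(k)$ is the multilinear extension of $H$, evaluated at $k$ copies of $\delta_x$ and $n-k$ copies of $\nu$. For $0<k<n$, let $M$ be the matrix obtained by inserting $k-1$ copies of $\delta_x$ and $n-k-1$ copies of $\nu$ into $H$. By Lemma~\ref{lem:lor}(i) and \eqref{eq:rcs},
\[
g(k)^2=\langle\delta_x,M\nu\rangle^2\ge\langle\delta_x,M\delta_x\rangle\langle\nu,M\nu\rangle=g(k+1)\,g(k-1).
\]

\medskip\noindent\textbf{Replacement.}
Write $q=q_{s,x}$, and let $\theta_{s,x}$ attain $\kappa_q(g)$. Lemma~\ref{lem:super} gives
\[
\E\bigl[f_{s,x}(N_{s,x})W\bigr]\ge\kappa_q(f_{s,x})\,\kappa_q(g)
=\kappa_q(f_{s,x})\,\E\bigl[e^{\theta_{s,x}(N_{s,x}-nq)}W\bigr].
\]
After all pairs have been processed,
\[
\E\prod_{s,x}f_{s,x}(N_{s,x})\ge\prod_{s,x}\kappa_{q_{s,x}}(f_{s,x})\cdot
\E\exp\Bigl(\sum_{s,x}\theta_{s,x}(N_{s,x}-nq_{s,x})\Bigr).
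\]
The exponent has mean zero, so the last expectation is at least $1$ by Jensen's inequality.
\end{proof}

Theorem~\ref{thm:cap} is the case $T=1$ and $Y_1=\min\{X_1,k+1\}$, with weight $1$ on the state $k+1$.

\subsection{Proof of Theorem \ref{thm:one}}

A symmetric window is usually not centered, so its capacity is smaller than its probability. Widening it by one count makes up the difference.

\begin{lemma}[Capacity of a symmetric window]\label{lem:window}
Let $N\sim\Bin(n,q)$, $\mu=nq$ and $t\ge0$. For every $\theta\in\R$,
\[
\E\bigl[e^{\theta(N-\mu)}\,\mathbf 1\{|N-\mu|\le t+1\}\bigr]\;\ge\;\P(|N-\mu|\le t).
\]
\end{lemma}

\begin{proof}
We may assume $0<q<1$. Replacing $N$ by $n-N$ if necessary, we may also assume $\theta\ge0$. Let $\{a,\dots,b\}$ be the set of $k\in\{0,\dots,n\}$ with $|k-\mu|\le t$. If it is empty, there is nothing to prove.

Put $\pi_k=\P(N=k)$ and $u_k=k(1-q)\pi_k$, with $u_{n+1}=0$. Then
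\begin{equation}\label{eq:tele}
u_{k+1}=(n-k)q\,\pi_k,\qquad (k-\mu)\pi_k=u_k-u_{k+1}.
\end{equation}
If $b\ge n-1$, the wider window contains $\{a,\dots,n\}$, and $\sum_{k=a}^n(k-\mu)\pi_k=u_a\ge0$. The claim then follows from $e^y\ge1+y$.

Now suppose that $h:=b+1\le n-1$. The wider window contains $\{a,\dots,h\}$. Since $h>\mu+t$ and $a\ge\mu-t$, the midpoint $m=(a+h)/2$ exceeds $\mu$. Define
\[
D=-\sum_{k=a}^h(k-\mu)\pi_k=u_{h+1}-u_a,\qquad V=\sum_{k=a}^h(k-\mu)_+^2\,\pi_k.
\]
From $e^y\ge1+y+y_+^2/2$ we get
\[
\sum_{k=a}^h\pi_ke^{\theta(k-\mu)}\ge\P(a\le N\le b)+\bigl(\pi_h-\theta D+\tfrac12\theta^2V\bigr).
\]
The bracket is nonnegative if $D\le0$, or if $D^2\le2\pi_hV$. Assume $D>0$. We bound $D$ in two ways.

First,
\begin{equation}\label{eq:D1}
D\le u_{h+1}=(n-h)q\,\pi_h\le m\pi_h.
\end{equation}
Second, the AM--GM inequality gives $\prod_{k=a}^h(n-k)\le(n-m)^{h-a+1}$, and $m>\mu$ gives $m(1-q)\ge(n-m)q$. By \eqref{eq:tele},
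\[
\frac{u_a}{u_{h+1}}=\prod_{k=a}^h\frac{k(1-q)}{(n-k)q}\ge\prod_{k=a}^h\frac km
=\prod_{m<k\le h}\Bigl(1-\frac{(k-m)^2}{m^2}\Bigr)\ge1-\sum_{m<k\le h}\frac{(k-m)^2}{m^2}.
\]
Here we paired $k$ with $2m-k$. Each resulting factor lies in $[0,1]$, because $h-m=m-a\le m$. The sequence $\pi_k$ is nonincreasing for $k\ge\mu$, so
\begin{equation}\label{eq:D2}
D=u_{h+1}\Bigl(1-\frac{u_a}{u_{h+1}}\Bigr)\le\frac{\pi_h}{m}\sum_{m<k\le h}(k-m)^2\le\frac Vm.
\end{equation}
Multiplying \eqref{eq:D1} by \eqref{eq:D2} yields $D^2\le\pi_hV$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
\textbf{The inequality.} Let $f_i$ be the indicator of $\{j:|j-np_i|\le t_i+1\}$. Lemma~\ref{lem:window} says that $\kappa_{p_i}(f_i)\ge\P(|c_i-np_i|\le t_i)$. Apply Theorem~\ref{thm:cap} to $f_1,\dots,f_k$ and let $k\to\infty$.

\medskip\noindent\textbf{Optimality.} Fix $n\ge2$ and $\gamma\in[0,1)$. Let $p$ be uniform on $k>n/(1-\gamma)$ symbols, and take $t_i=1$. On the support of $p$, each of the conditions $|c_i-n/k|\le1$ and $|c_i-n/k|\le1+\gamma$ is equivalent to $c_i\le1$. As $k\to\infty$,
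\begin{align*}
\log\P(c_i\le1\text{ for all }i)&=\sum_{j=1}^{n-1}\log\Bigl(1-\frac jk\Bigr)\\
&=-\frac{n(n-1)}{2k}-\frac{n(n-1)(2n-1)}{12k^2}+O(k^{-3}),\\
\log\prod_i\P(c_i\le1)&=k(n-1)\log\Bigl(1-\frac1k\Bigr)+k\log\Bigl(1+\frac{n-1}k\Bigr)\\
&=-\frac{n(n-1)}{2k}+\frac{n(n-1)(n-2)}{3k^2}+O(k^{-3}).
\end{align*}
Both quantities tend to zero, and the first is strictly smaller for large $k$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:risk}}

\begin{proof}
\textbf{Left inequality.} Take expectations in the stochastic domination given by Theorem~\ref{thm:one}.

\medskip\noindent\textbf{Right inequality.} Fix $k$ and put $Z^\pm=\max_{i\le k}(\pm(B_i-np_i))_+$. Multinomial counts are negatively associated \citep{DR}. In particular, $\P(c_i\le a_i\text{ for all }i\le k)\le\prod_{i\le k}\P(c_i\le a_i)$, and the same holds for the events $c_i\ge a_i$. Integrating these bounds gives $\E Z^\pm\le n\Delta_n(p)$. Hence $\E\max(Z^+,Z^-)\le2n\Delta_n(p)$.

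For the other bound, write each $B_i$ as a sum of $n$ independent bits. The Efron--Stein inequality states that $\Var Z\le\sum_j\E(Z-Z^{(j)})_+^2$, where $Z^{(j)}$ is obtained by resampling bit $j$. Resampling one bit changes $Z^\pm$ by at most $1$.

Fix an index $i$ attaining $Z^+$. Resampling can lower $Z^+$ only if the bit belongs to $B_i$ and equals $1$. There are $B_i\le np_{\max}+Z^+$ such bits, so $\Var Z^+\le np_{\max}+n\Delta_n(p)$. Similarly, $Z^-$ can decrease only if a bit of a fixed maximizing index is resampled to $1$, so $\Var Z^-\le np_{\max}$. Therefore
\[
\E\max(Z^+,Z^-)\le n\Delta_n(p)+\sqrt{\Var Z^++\Var Z^-}\le n\Delta_n(p)+\sqrt{2np_{\max}+n\Delta_n(p)}.
\]
Divide by $n$ and let $k\to\infty$.

\medskip\noindent\textbf{The order $1/n$ is attained.} Let $p_1=1-1/n$, and spread the remaining mass evenly over $k$ light symbols. Let $k\to\infty$ with $n$ fixed. In both models, with probability tending to one, no light symbol has a count above $1$.

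In the multinomial model, the total light count is $N=n-c_1\sim\Bin(n,1/n)$. Thus
\[
n\Delta_n(p)\to\E\max\bigl(|N-1|,\mathbf 1\{N\ge1\}\bigr)=\E\max(|N-1|,1).
\]
In the independent model, all light counts vanish with probability tending to $1/e$, independently of $B_1$. Thus
\[
n\tilde\Delta_n(p)\to\E\max(|N-1|,1)-e^{-1}\P(N=1).
\]
Finally, $\P(N=1)=(1-1/n)^{n-1}\ge1/e$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:ci} and \ref{cor:two}}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
The weight $a_{p_i,\alpha_i}$ is at most $1$, is supported on an interval, and equals $1$ except possibly at the endpoints of that interval. So it is log-concave. By \eqref{eq:umpu}, its capacity is $1-\alpha_i$ when $0<p_i<1$; otherwise its capacity is $1$. Theorem~\ref{thm:cap} gives
\[
\P(p_i\in I_i\text{ for all }i\le k)=\E\prod_{i\le k}a_{p_i,\alpha_i}(c_i)\ge\prod_{i\le k}(1-\alpha_i).
\]
Now let $k\to\infty$.
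\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
List the first hierarchy as $A_1,\dots,A_k$, with every set preceding its proper subsets. Let $\mathcal P_j$ be the finite partition of $\N$ generated by $A_1,\dots,A_j$. Each earlier set contains $A_j$ or is disjoint from it, so $A_j$ is a block of $\mathcal P_j$. Define $\mathcal P'_1,\dots,\mathcal P'_l$ in the same way from the second hierarchy. Let $\mathcal Q$ be the common refinement of $\mathcal P_k$ and $\mathcal P'_l$.

For $X\sim p$, record the block containing $X$ in each of the partitions
\[
\mathcal P_1,\dots,\mathcal P_k,\ \mathcal Q,\ \mathcal P'_l,\dots,\mathcal P'_1.
\]
This sequence is a Markov chain: up to $\mathcal Q$ the present determines the past, and from $\mathcal Q$ on it determines the future. Every $c_A$ with $A\in\mathcal A$ is one of its occupation numbers. Put the weight $f_A$ on one state representing $A$, and the weight $1$ on all remaining states. Theorem~\ref{thm:markov} gives \eqref{eq:twocap}, and Lemma~\ref{lem:window} then gives \eqref{eq:twoone}.
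\end{proof}

\subsection{Proof of Proposition \ref{prop:three}}

\begin{proof}
\textbf{Three sets.} Let $n=2$, let $p$ be uniform on $\{1,2,3,4\}$, and take the sets $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$. The indicator of the count $1$ is centered at $1/2$ and has capacity $1/2$. No sample places exactly one observation in each of the three sets. So \eqref{eq:twocap} would read $0\ge1/8$.

\medskip\noindent\textbf{Three orders.} Let $p$ be uniform on the words $\{0,1,2\}^d$ together with one extra symbol. Every symbol then has expected count $1/2$. For $r\in\{0,1,2\}$, order the digits as $r,r+1,r+2$ modulo $3$, and order the words lexicographically. Let $\mathcal A$ consist of the nonempty initial segments of these three orders.

With $t_A=1/2$, the product in \eqref{eq:twoone} is positive. It therefore suffices to show that every sample satisfies $\max_{A\in\mathcal A}|c_A-np(A)|\ge d/28$.

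Fix a sample. For a set $A$ of words let $\chi(A)=2c_A-|A|=2(c_A-np(A))$, and put $R=\max_{A\in\mathcal A}|\chi(A)|$. View the words as the leaves of a ternary tree, and identify each node $w$ with the set of leaves below it. This set has odd size, so $|\chi(w)|\ge1$. Define
\[
\Phi(w)=\sum_{r=0}^2\Bigl[\chi(\text{words before $w$ in order $r$})-\chi(\text{words after $w$ in order $r$})\Bigr].
\]
Then $\Phi$ vanishes at the root, and $\Phi\le3(R+2R)=9R$ at every node.

Suppose that the children of $w$ have $\chi$-values $x_0,x_1,x_2$, indexed modulo $3$. Child $j$ comes first in one order, second in another and last in the third. So moving to it changes $\Phi$ by $\beta_j=x_{j-1}-x_{j+1}$. Choose $j$ to maximize $\beta_j$. The three increments sum to zero, so they all lie in $[-2\beta_j,\beta_j]$. Since $3x_j-\chi(w)=\beta_{j+1}-\beta_{j-1}$, we obtain
\[
\beta_j\ge|x_j|-\tfrac13|\chi(w)|.
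\]
Follow these choices from the root $w_0$ to a leaf $w_d$. Using $|\chi(w_0)|\le R$,
\[
9R\ge\Phi(w_d)\ge\sum_{l=1}^d\Bigl(|\chi(w_l)|-\tfrac13|\chi(w_{l-1})|\Bigr)\ge\frac{2d}3-\frac R3.
\]
Hence $R/2\ge d/28$, as required.
\end{proof}

\appendix

\section{Auxiliary Lemma}\label{app}

Let $\Omega$ be finite and $n\ge2$. Call a symmetric function $F:\Omega^n\to(0,\infty)$ \emph{Lorentzian} if, for every $z\in\Omega^{n-2}$, the matrix $F(\cdot,\cdot,z)$ has exactly one positive eigenvalue. Positive constants are Lorentzian. We extend $F$ multilinearly to $(\R^\Omega)^n$, identifying $x\in\Omega$ with the unit vector $\delta_x$.

A symmetric matrix with positive entries has at least one positive eigenvalue, so only ``at most one'' needs checking. If a symmetric matrix $M$ has exactly one, and $\langle w,Mw\rangle>0$, then
\begin{equation}\label{eq:rcs}
\langle u,Mw\rangle^2\ge\langle u,Mu\rangle\langle w,Mw\rangle\qquad\text{for all }u.
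\end{equation}
Otherwise $M$ would be positive definite on a plane.

The following facts are special cases of results of \citet{BH}. For completeness we include a proof, using the spectral argument of \citet{SvH} for part (i).

\begin{lemma}[Closure properties]\label{lem:lor}
Let $F$ be Lorentzian on $\Omega^n$.
\begin{enumerate}
\item[(i)] For all probability vectors $\rho_3,\dots,\rho_n$ on $\Omega$, the matrix $M=F(\cdot,\cdot,\rho_3,\dots,\rho_n)$ has exactly one positive eigenvalue.
\item[(ii)] If $K$ is a Markov kernel from a finite set $\Omega'$ to $\Omega$, with rows $K_x$, then $y\mapsto F(K_{y_1},\dots,K_{y_n})$ is Lorentzian on $(\Omega')^n$.
\item[(iii)] If $x\in\Omega$ and $f$ is a strictly positive log-concave weight, then $y\mapsto F(y)\,f(\#\{j:y_j=x\})$ is Lorentzian.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on $n$. The case $n=2$ is the definition. For $n\ge3$, we may assume by continuity that $\rho=\rho_3$ has positive entries. By the induction hypothesis, each matrix $M_x=F(x,\cdot,\cdot,\rho_4,\dots,\rho_n)$ has exactly one positive eigenvalue. Since $(Mu)_x=\langle u,M_x\rho\rangle$, inequality \eqref{eq:rcs} gives
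\[
(Mu)_x^2\ge\langle u,M_xu\rangle\,(M\rho)_x.
\]
Let $L$ be the diagonal matrix with entries $(M\rho)_x/\rho_x>0$. Divide the last display by $L_{xx}$ and sum over $x$. Because $\sum_x\rho_xM_x=M$, we get
\[
\langle Mu,L^{-1}Mu\rangle\ge\langle u,Mu\rangle.
\]
The matrix $L^{-1}M$ is similar to $L^{-1/2}ML^{-1/2}$. So its eigenvalues are real, and it has as many positive ones as $M$. Taking $u$ to be an eigenvector shows that every eigenvalue satisfies $\lambda^2\ge\lambda$.

Now $L^{-1}M$ has positive entries and fixes the positive vector $\rho$. By the Perron--Frobenius theorem, the eigenvalue $1$ is simple and all the others are smaller than $1$. They are therefore nonpositive.

(ii) The matrix to be checked is $KMK^{\top}$, where $M=F(\cdot,\cdot,K_{y_3},\dots,K_{y_n})$. By (i), it has at most one positive eigenvalue.

(iii) Fix $z\in\Omega^{n-2}$, let $k$ be the number of its entries equal to $x$, and let $M=F(\cdot,\cdot,z)$. Let $J$ be diagonal, with entry $f(k+1)/f(k)$ at $x$ and $1$ elsewhere. The matrix to be checked is
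\[
f(k)\,JMJ-\Bigl(\frac{f(k+1)^2}{f(k)}-f(k+2)\Bigr)M_{xx}\,\delta_x\delta_x^{\top}.
\]
The first term has one positive eigenvalue. The subtracted term is positive semidefinite, by log-concavity. So the difference has at most one positive eigenvalue.
\end{proof}

\end{document}
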